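# MATCH, THEN TEST: A SHORT PROOF OF OPTIMAL LIST PAC LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A list learner may name ℓ labels per input and errs only when all of them are wrong. Dewasurendra and Pabbaraju showed that its worst-case realizable sample complexity, over classes of ℓ-DS dimension d, is

$$\Theta\left(\frac{d+\log(1/\delta)}{\varepsilon}\right),$$

uniformly in ℓ. Their upper bounds rest on a polynomial spanning lemma, a density theorem, an orientation theorem, and a martingale bound for suffix averages. We give a short proof that assumes none of these. One induction shows that an explicit matrix has independent rows. Hall's theorem turns this independence into a predictor with at most d leave-one-out mistakes. A union bound then shows that one of $O(\log(1/\delta))$ fixed prefixes of the sample yields an accurate predictor, and validation finds one. The resulting learner is deterministic. A single distribution gives both terms of the lower bound.

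## 1 INTRODUCTION

An ℓ-list predictor assigns up to ℓ candidate labels to each input. Charikar & Pabbaraju (2023) identified the ℓ-DS dimension d as the parameter that decides whether such predictors can be learned. The optimal rate $(d+\log(1/\delta))/\varepsilon$ is Theorem 1 of Dewasurendra (2026). It was obtained independently in the revised version of Pabbaraju (2026).

Both upper bounds follow the same route, which is the shortest we know of. Hanneke et al. (2026) use an induction with vertex peeling to show that certain monomials span all functions on a class. Pabbaraju (2026) extracts a basis and compares it with one subspace per direction, which bounds the one-inclusion density. An orientation theorem and a compactness argument convert density into leave-one-out error. The martingale theorem of Aden-Ali et al. (2023) converts leave-one-out error into a bound on the average risk of prefix predictors. Finally, random prefixes are drawn and validated.

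We replace both halves of this route.

On the combinatorial side, we aim directly at the predictor. Every leave-one-out question must be charged either to one of ℓ places in a list or to one of d permitted mistakes. This is a matching problem. We verify Hall's condition by filling its incidence pattern with powers and showing that the rows are independent. The reason is that a dependence on as few coordinates as possible is supported on pseudo-cubes.

On the statistical side, selection needs only one good predictor, so we do not bound an average. We test a few nested predictors, each on the next block of data. Symmetry makes it unlikely that half of them fail their tests. Independence makes it unlikely that half of them are inaccurate and still pass. Outside these two events, some predictor is accurate.

Several ideas are inherited. The use of linear algebra, with powers of degree below ℓ along each direction, is due to Hanneke et al. (2026) and Pabbaraju (2026). Our Lemma 2 is a dual relative of their arguments. One-inclusion prediction and its use with a holdout sample go back to Haussler et al. (1994), and Asilis et al. (2024) treat one-inclusion prediction as matching. Certifying Hall-type counts by rank is classical (Edmonds, 1967), and similar incidence matrices occur in scene analysis (Whiteley, 1989). Reading nested prefixes both forward and backward is the idea of Aden-Ali et al. (2023). Our Lemma 4 is a block version of that idea that needs no concentration inequality. Selecting among prefix predictors to avoid a factor ℓ is due to Dewasurendra (2026) and Pabbaraju (2026). The lower bound uses the distribution of Ehrenfeucht et al. (1989) with 2ℓ labels, a choice made in both of those recent papers. Li et al. (2026) also obtained its $d/\varepsilon$ term.

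**Contributions.** We provide:

- A direct proof of the leave-one-out bound d, for arbitrary label spaces.
- An elementary passage to high probability, which also removes the learner's randomness.
- A lower bound with one prior, one distribution, and no case split on d.

| Step | Dewasurendra (2026) and the results it cites | This proof |
|---|---|---|
| Structure | Spanning lemma, then density theorem | One induction |
| Predictor | Orientation theorem, then compactness | Hall's theorem |
| A good candidate | Martingale theorem, Markov's inequality, random prefixes | Union bound over fixed blocks |
| Selection | Validation | Validation |
| Lower bound | Two constructions, a conditioned prior, two tail bounds | One construction, Markov's inequality |

Table 1: The two proofs, step by step. Our only outside tools are Hall's theorem, the Vandermonde determinant, and the Markov and Chernoff inequalities.

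## 2 SETUP AND MAIN RESULT

Fix a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and an integer $\ell\ge1$. An ℓ-list predictor $g$ sends each input to a set of at most ℓ labels. It *misses* an example $(x,y)$ if $y\notin g(x)$, and $\mathrm{err}_P(g)$ is the probability that it misses a draw from $P$. A sample or distribution is *realizable* if a single member of $\mathcal H$ labels it correctly (almost surely, for a distribution). We write $m^{(\ell)}_{\mathcal H}(\varepsilon,\delta)$ for the least sample size at which some learner, possibly randomized, attains error at most ε with probability at least $1-\delta$ under every realizable $P$. As in the earlier proofs, predictors and learning rules are taken to be measurable. This is automatic when $\mathcal X$ is countable.

For a finite set $I$ and a pattern $f\in\mathcal Y^I$, let $f_{-i}$ be $f$ with coordinate $i$ deleted. A finite nonempty $Q\subseteq\mathcal Y^I$ is an *ℓ-pseudo-cube* if, for all $f\in Q$ and $i\in I$, more than ℓ patterns $f'\in Q$ satisfy $f'_{-i}=f_{-i}$. The *ℓ-DS dimension* of $\mathcal H$ is the largest size of a set $I\subseteq\mathcal X$ whose restriction $\mathcal H|_I$ contains an ℓ-pseudo-cube.

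**Theorem 1** (Optimal list sample complexity).

1. *Suppose $\mathcal H$ has ℓ-DS dimension $d<\infty$, and let $\varepsilon,\delta\in(0,1/2)$. Then a deterministic learner achieves*
$$m^{(\ell)}_{\mathcal H}(\varepsilon,\delta)\le180\,\frac{d+\log(1/\delta)}{\varepsilon}.$$
2. *Given any $\ell,d\ge1$, some class $\mathcal H_{d,\ell}\subseteq[2\ell+1]^{\mathbb N}$ of ℓ-DS dimension exactly d satisfies*
$$m^{(\ell)}_{\mathcal H_{d,\ell}}(\varepsilon,\delta)\ge\frac1{48}\,\frac{d+\log(1/\delta)}{\varepsilon}$$
*for all $\varepsilon\in(0,1/32)$ and $\delta\in(0,1/8)$.*

This is Theorem 1 of Dewasurendra (2026), with explicit constants and with a deterministic learner in place of a randomized one. Sections 3 and 4 prove the first part, and Section 5 proves the second.

## 3 ONE MATCHING BOUNDS THE LEAVE-ONE-OUT ERROR

We begin with the algebraic step. Invertibility of Vandermonde matrices gives the following fact, where $0^0=1$.

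**(V)** If a nonzero, finitely supported $w:\mathbb R\to\mathbb R$ satisfies $\sum_y y^aw(y)=0$ for all integers $0\le a<r$, then its support has more than $r$ points.

For a finitely supported $w:\mathbb R^I\to\mathbb R$, define its $a$-th moment in direction $i$ by

$$(M_i^aw)(u)=\sum_{f:\,f_{-i}=u}f_i^{\,a}\,w(f),\qquad u\in\mathbb R^{I\setminus\{i\}}.$$

Moments in different directions commute, since they are finite sums over different coordinates.

**Lemma 2** (No dependence). *Let $I\subset\mathbb R$ and $F\subset\mathbb R^I$ be finite, and let $F$ have ℓ-DS dimension at most d. Suppose that real functions $(w_i)_{i\in I}$, supported in $F$, satisfy*

$$M_i^aw_i=0\quad(i\in I,\ 0\le a<\ell),\qquad\qquad\sum_{i\in I}i^{\,b}w_i=0\quad(0\le b<d).\tag{1}$$

*Then every $w_i$ is zero.*

*Proof.* We induct on $|I|$. If $|I|\le d$, apply (V) with $r=d$ to the weights $i\mapsto w_i(f)$, for each $f$.

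Let $|I|>d$. Fix $j\in I$ and $0\le a<\ell$, and put $w_i'=M_j^aw_i$. Then $w'_j=0$. For $i\ne j$, $0\le a'<\ell$ and $0\le b<d$, we therefore have

$$M_i^{a'}w_i'=M_j^aM_i^{a'}w_i=0,\qquad\qquad\sum_{i\ne j}i^{\,b}w_i'=M_j^a\sum_{i\in I}i^{\,b}w_i=0.$$

So $(w_i')_{i\ne j}$ satisfies (1) on the restriction $F|_{I\setminus\{j\}}$, whose dimension is also at most d. By induction these functions vanish. Hence $M_j^aw_i=0$ for *all* $i,j\in I$ and $0\le a<\ell$.

By (V) with $r=\ell$, every axis-parallel line that meets the support of $w_i$ meets it in more than ℓ points. A nonempty support would thus be an ℓ-pseudo-cube in $F$ on $|I|>d$ coordinates, which is impossible. □

We use Hall's theorem in its form for arbitrary index sets (Hall, 1948): *if every $N$ members of an indexed family of finite sets together contain at least $N$ elements, for all finite $N$, then the family has a system of distinct representatives.*

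**Proposition 3** (At most d leave-one-out mistakes). *If $\mathcal H$ has ℓ-DS dimension d, there is a map $A$ from realizable samples to ℓ-list predictors that ignores the order of the sample and has the following property. For every realizable $z_1,\dots,z_n$, the predictor $A((z_p)_{p\ne q})$ misses $z_q$ for at most d indices $q$.*

*Proof.* Fix a finite $I\subseteq\mathcal X$. To each pair $(f,i)\in\mathcal H|_I\times I$, associate a set of $\ell+d$ slots:

$$\text{list slots }(i,f_{-i},a),\ \ 0\le a<\ell,\qquad\qquad\text{mistake slots }(f,b),\ \ 0\le b<d.$$

To check Hall's condition, take any $N$ pairs and let $F$ be the finite set of their patterns. Rename the inputs in $I$, and the labels used by $F$, as distinct real numbers. Form a matrix with one row per chosen pair and one column per slot of these pairs. Row $(f,i)$ has entry $f_i^{\,a}$ in column $(i,f_{-i},a)$, entry $i^{\,b}$ in column $(f,b)$, and zeros elsewhere.

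Combine the rows with coefficients $w_i(f)$, setting $w_i(f)=0$ for unchosen pairs. The combination vanishes exactly when (1) holds. By Lemma 2 the rows are independent, so there are at least $N$ columns.

Hall's theorem now gives every pair a slot of its own. Fix one such assignment for each $I$, and put

$$L(i,u)=\{f_i:\ f\in\mathcal H|_I,\ f_{-i}=u,\ (f,i)\text{ received a list slot}\}.$$

Only ℓ list slots begin with $(i,u)$, so $|L(i,u)|\le\ell$. If $f_i\notin L(i,f_{-i})$, then $(f,i)$ received a mistake slot of $f$. For each $f$, this happens for at most d inputs $i$.

Regard a sample as a labeling $u$ of its set $D$ of inputs. At $x\in D$, let $A$ predict $\{u_x\}$. At $x\notin D$, let it predict the list $L(x,u)$ constructed for $I=D\cup\{x\}$.

Finally, let $z_1,\dots,z_n$ have input set $I$ and labeling $f$. A held-out example whose input is repeated is never missed. One whose input $i$ occurs once is given the list $L(i,f_{-i})$. Hence at most d are missed. □

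## 4 BLOCK TESTS FIND A GOOD PREFIX

Let $A$ be the map from Proposition 3, and let $Z_1,Z_2,\dots$ be independent draws from a realizable $P$. Fix an integer $k\ge1$, and set

$$s=\lceil9/\varepsilon\rceil,\qquad t_j=(8d+j)s.$$

For $j\in[2k]$, define the $j$-th candidate and its test block by

$$g_j=A(Z_1,\dots,Z_{t_{j-1}}),\qquad B_j=\{t_{j-1}+1,\dots,t_j\}.$$

**Lemma 4** (Some prefix is good). *With probability at least $1-2^{-k}$, one of $g_1,\dots,g_{2k}$ has error at most $\varepsilon/4$.*

*Proof.* Let $E_j$ be the event that $g_j$ misses $Z_r$ for some $r\in B_j$. Let $U_j$ be the event that it misses none of these examples although $\mathrm{err}_P(g_j)>\varepsilon/4$. We claim that every $J\subseteq[2k]$ satisfies

$$\mathbb P\Big[\bigcap_{j\in J}U_j\Big]\le8^{-|J|},\qquad\qquad\mathbb P\Big[\bigcap_{j\in J}E_j\Big]\le8^{-|J|}.\tag{2}$$

For the first bound, condition on $Z_1,\dots,Z_{t_{j-1}}$. This determines $g_j$ and $U_1,\dots,U_{j-1}$. The conditional probability of $U_j$ is at most $(1-\varepsilon/4)^s\le e^{-9/4}<1/8$. Apply this to the largest index of $J$ and repeat.

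For the second bound, let $G$ be an intersection of some of $E_{j+1},\dots,E_{2k}$, possibly none. Since $A$ ignores order, $G$ is invariant under permutations of $Z_1,\dots,Z_{t_j}$. Fix $r\in B_j$ and put $T=[t_{j-1}]\cup\{r\}$. For $q\in T$, let $C_q$ be the event that $A((Z_p)_{p\in T\setminus\{q\}})$ misses $Z_q$. Swapping $Z_q$ and $Z_r$ shows that $\mathbb P[G\cap C_q]=\mathbb P[G\cap C_r]$. By Proposition 3, at most d of the events $C_q$ occur together. Therefore

$$\mathbb P[G\text{ and }g_j\text{ misses }Z_r]=\frac1{|T|}\sum_{q\in T}\mathbb P[G\cap C_q]\le\frac{d}{8ds+1}\,\mathbb P[G].$$

Summing over the $s$ choices of $r$ gives $\mathbb P[G\cap E_j]\le\mathbb P[G]/8$. Apply this to the smallest index of $J$ and repeat. This proves (2).

If every candidate has error above $\varepsilon/4$, then for some $J\subseteq[2k]$ the event $E_j$ holds for all $j\in J$ and $U_j$ holds for all $j\notin J$. Either $J$ or its complement has at least $k$ elements. By (2), each of the $4^k$ choices of $J$ contributes probability at most $8^{-k}$. The total is at most $2^{-k}$. □

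It remains to pick a candidate.

**Lemma 5** (Validation). *Fix $2k$ predictors, one of which has error at most $\varepsilon/4$. On $v\ge9k/\varepsilon$ fresh examples, choose the first predictor with the fewest misses. Its error is at most ε with probability at least $1-3\cdot2^{-k}$.*

This is the usual Chernoff calculation, given in Appendix A. The good predictor makes fewer than $\varepsilon v/2$ misses, while every predictor of error above ε makes more.

Now take $k=\lceil\log_2(4/\delta)\rceil$. The learner builds $g_1,\dots,g_{2k}$ and validates them on the $ks$ examples that follow $Z_{t_{2k}}$. By Lemma 4, and by Lemma 5 applied conditionally on the candidates, it fails with probability at most $4\cdot2^{-k}\le\delta$. For $\varepsilon,\delta<1/2$ we have $s\le10/\varepsilon$ and $k\le4\log_2(1/\delta)\le6\log(1/\delta)$. The number of examples is therefore

$$(8d+3k)s\le\frac{80d+180\log(1/\delta)}{\varepsilon}.$$

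This proves the first part of Theorem 1.

## 5 A MATCHING LOWER BOUND FROM ONE DISTRIBUTION

Let $\mathcal H_{d,\ell}$ consist of all functions on $\mathbb N$ that take values in $[2\ell]$ on $[d]$ and equal $2\ell+1$ elsewhere. Its restriction to $[d]$ is the ℓ-pseudo-cube $[2\ell]^d$. No other input lies in a shattered set, because all hypotheses agree there. So the dimension is exactly d.

Let $\varepsilon<1/32$ and $\delta<1/8$, and suppose that a learner meets the $(\varepsilon,\delta)$ guarantee with $m$ examples. Give mass $8\varepsilon/d$ to each input in $[d]$ and the remaining mass to $d+1$. Draw the target uniformly from the class. Let $N\sim\mathrm{Bin}(m,8\varepsilon)$ count the examples that fall in $[d]$.

Condition on the learner's randomness and on any labeled sample with $N\le d/2$. At least $d/2$ inputs in $[d]$ are unseen, and their labels are independent and uniform on $[2\ell]$. The output misses these labels independently, each with probability at least $1/2$. By comparison with fair coins, it misses at least half of them with probability at least $1/2$. Its error is then at least $(d/4)(8\varepsilon/d)>\varepsilon$.

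The learner fails with probability at most δ for each target, and hence also for a random target. It follows that

$$\mathbb P[N\le d/2]\le2\delta<\tfrac14.\tag{3}$$

Both terms come from (3). Markov's inequality and the event $N=0$ give, respectively,

$$\frac34\le\mathbb P[N>d/2]\le\frac{16\varepsilon m}{d},\qquad\qquad e^{-16\varepsilon m}\le(1-8\varepsilon)^m\le2\delta.$$

Since $\delta<1/8$, we have $\log\frac1{2\delta}\ge\frac23\log\frac1\delta$. Thus

$$16\varepsilon m\ge\tfrac23\max\{d,\log(1/\delta)\}\ge\tfrac13\big(d+\log(1/\delta)\big),$$

which proves the second part of Theorem 1. The sparse-support class of Dewasurendra (2026) contains $\mathcal H_{d,\ell}$ after renaming its default label, so the bound holds for that class too.

## 6 CONSEQUENCES AND LIMITATIONS

**The density theorem.** The density bound of Pabbaraju (2026) is now a consequence. Let $F\subseteq\mathcal H|_I$ be finite. An axis-parallel line $\lambda$ contains at least $(|\lambda\cap F|-\ell)_+$ patterns that its list misses. The proof of Proposition 3 shows that each pattern is missed in at most d directions. Hence $\sum_\lambda(|\lambda\cap F|-\ell)_+\le d|F|$.

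**Randomization.** The optimal learners of Dewasurendra (2026) and Pabbaraju (2026) draw prefix lengths at random, and the deterministic learner of Pabbaraju (2026) loses a factor ℓ. Here the prefix lengths are fixed in advance from d, ε and δ.

**What is not addressed.** We do not revisit the exact transduction values or the agnostic bound of Dewasurendra (2026). We make no claim of computational efficiency. Lemma 2 is still linear algebra, so it does not supply the purely combinatorial approach sought by Hanneke et al. (2026).

## 7 CONCLUSION

The optimal upper bound follows from two short observations and a validation step. A linear dependence among leave-one-out questions would produce a pseudo-cube, so the questions can be matched with at most d mistakes per target. Nested predictors built from this matching are very unlikely to be all inaccurate, because they would then have to either fail too many tests or pass too many. Neither observation introduces a constant that depends on the list size or on the number of labels.

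## A PROOF OF THE VALIDATION LEMMA

For a binomial variable $W$ and $\nu>0$, the multiplicative Chernoff bounds state that

$$\mathbb P[W\ge2\nu]\le e^{-\nu/3}\ \text{ if }\ \mathbb EW\le\nu,\qquad\qquad\mathbb P[W\le\nu/2]\le e^{-\nu/8}\ \text{ if }\ \mathbb EW\ge\nu.$$

*Proof of Lemma 5.* Fix a predictor of error at most $\varepsilon/4$. Taking $\nu=\varepsilon v/4$, it makes at least $\varepsilon v/2$ misses with probability at most $e^{-3k/4}\le2^{-k}$. Taking $\nu=\varepsilon v$, a predictor of error above ε makes at most $\varepsilon v/2$ misses with probability at most $e^{-9k/8}\le3^{-k}$. If none of these events occurs, the chosen predictor has error at most ε. Since $k\le(3/2)^k$, their total probability is at most $2^{-k}+2k\,3^{-k}\le3\cdot2^{-k}$. □
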